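# The Critical Width for Link Prediction using Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear architecture LG-GNN of Chung, Saberi and Austern predicts links in graphon random graphs by passing messages from $d$ Gaussian features per vertex. We ask how large $d$ must be when the embeddings are read by a nonlinear decoder. The answer is a critical width, defined through Hankel determinants of the moments of the graphon. Below it, no decoder with a moderately growing Lipschitz constant is consistent. Above it, block averaging is consistent, for every graphon at depth one and for all finite-rank and all smooth graphons at every depth. In particular, two features suffice for every Lipschitz graphon on $[0,1]$. For analytic graphons, a closed formula shows that depth can replace width, but only down to a floor set by the eigenspaces. Finally, constant width attains the minimax rate for Hölder exponents below one after a small random perturbation of the graphon.

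## 1 Introduction

When a graph comes without node features, a Graph Neural Network (GNN) can be started from random ones. Chung, Saberi and Austern (2024), henceforth CSA, analyze such a network for link prediction. Their LG-GNN draws $d$ Gaussian numbers at each vertex, applies linear message passing, and regresses the edges on inner products of the embeddings. The width $d$ is the length of every message, so it governs both memory and running time.

We work in the same model. A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\nu)$. Each vertex $i\in[n]$ has an independent latent feature $\omega_i\sim\nu$. Given these, the edge indicators $a_{ij}$ are independent with means $\rho_nW(\omega_i,\omega_j)$.

The readout of CSA is an inner product of two vectors in $\mathbb R^d$, so at fixed width it cannot recover a graphon of rank greater than $d$. This obstruction comes from the readout. We ask about the embeddings themselves: **how many random features are needed before the embeddings of two vertices determine their edge probability?**

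We answer in two steps. We first show that at fixed width the embeddings approximate a Gaussian field on $\Omega$, and that prediction is possible exactly when this field separates latent types. We then decide when it does. The main result, Theorem 4.4, places the transition at an explicit number $d_L^*(W)$, where $L$ is the depth. For $L=1$ this number is a Hausdorff dimension. For analytic graphons, Proposition 4.5 gives
$$d_L^*(W)=\max_{S}\frac{\kappa(S)}{\min(L,|S|)}.$$
Here $S$ ranges over sets of distinct eigenvalues, and $\kappa(S)$ counts the latent degrees of freedom that are visible only in the eigenspaces of $S$.

Two consequences stand out. First, rank does not measure the width required. On the sphere $\mathbb S^q$, a graphon with two distinct eigenvalues needs at least $q$ features at every depth, while a graphon of infinite rank needs only one. Second, narrow networks can converge quickly. By Theorem 5.1, constant width attains the minimax rate for randomly perturbed $\alpha$-Hölder graphons with $\alpha<1$.

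### 1.1 Organization of the Paper

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the threshold, Section 5 gives the convergence rate, and Section 6 treats examples. The proofs are in the appendices.

## 2 Related Works

GNNs with random initializations are universal on graphs of fixed size (Abboud et al., 2021). On large random graphs, Zhou et al. (2022) study link prediction from node embeddings, and Keriven and Vaiter (2023) study positional encodings. Dong et al. (2024), like CSA, use nearly orthogonal random vectors to count common neighbors. We know of no earlier result that identifies the number of random features needed for a given graphon.

As printed, Proposition 4.1 of CSA has a width-dependent error of order $(nd)^{-1/2}$ up to logarithms, which would allow $d=1$ in dense graphs. This term cannot be correct. For $d=1$ and constant $W$, their second-moment estimator converges to a nondegenerate product of Gaussians. Their proof bounds an empirical moment by the bound on its deviation from the true moment. We do not use that proposition.

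The closest mathematical work concerns generic projections. Barański et al. (2020) prove that almost every linear map into $\mathbb R^k$ is injective on a set of full measure when $k$ exceeds the Hausdorff dimension. Hunt and Kaloshin (1999) treat projections from infinite-dimensional spaces. Our positive result at $L=1$ is a Hilbert space analogue of the former theorem, and our converse uses the energy method of Marstrand, Kaufman and Mattila (Mattila, 1995).

For $L>1$ these theorems do not apply, because all layers reuse the same random vectors. Indeed, the condition that $dL$ exceed the dimension is not sufficient. The family of inequalities that replaces it resembles the rate region of Slepian and Wolf (1973). The metric that appears at $L=1$ is an $L^2$ version of the similarity distance of Lovász and Szegedy (2010). Rubin-Delanchy (2020) bounds the Hausdorff dimension of a related spectral embedding.

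For dense $\alpha$-Hölder graphons with $\alpha<1$, the minimax rate is $n^{-2\alpha/(\alpha+1)}$ (Gao et al., 2015). Singular value thresholding achieves $n^{-2\alpha/(2\alpha+1)}$ (Xu, 2018). For $\alpha>1/2$, low-degree polynomials cannot reach the minimax rate in the worst case (Luo and Gao, 2024). Janssen et al. (2026) reach it efficiently, up to a factor $n^\epsilon$, for a class of Robinson graphons. Dufour et al. (2026) reach it with the global minimizer of a nonconvex relaxation.

Our decoder groups vertices by a low-dimensional summary and then averages. Bonhomme et al. (2022) use this device under the assumption that the summary is injective. Here injectivity is what has to be proved.

## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the norm of $H=L^2(\nu)$, $|\cdot|$ for Euclidean and Frobenius norms, and $\rho=\rho_n$. The integers $d,L\ge1$ are fixed, and constants $c,C>0$ do not depend on $n$.

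### 3.1 Assumptions

Let $W_x=W(x,\cdot)$, let $T$ be the integral operator of $W$, and let the moment $W^{(k)}$ be the kernel of $T^k$. Let $\mathcal M$ be the set of distinct nonzero eigenvalues of $T$, and put $m_W(r)=|\{\mu\in\mathcal M:|\mu|\ge r\}|$.

We write $\phi_\mu(x)$ for the projection of $W_x$ on the eigenspace of $\mu$, and $\phi_S=(\phi_\mu)_{\mu\in S}$ for $S\subseteq\mathcal M$. Then $W_x=\sum_\mu\phi_\mu(x)$ for almost every $x$. Our assumptions are:

- $(H_1)$ $n\rho_n^2\to\infty$.
- $(H_2)$ $\delta_W\le W\le1-\delta_W$ for some $\delta_W>0$.
- $(H_3)$ Either $L=1$, or $m_W(r)=r^{-o(1)}$ as $r\to0$.

We assume $(H_1)$ and $(H_2)$ throughout. The first is stronger than the sparsity assumption of CSA. It makes every layer after the initial one asymptotically noiseless.

Assumption $(H_3)$ is needed only for the positive half of the threshold. It holds for finite rank, which is the case in which CSA obtain consistency. It also holds for $C^\infty$ graphons on a cube, whose eigenvalues decay faster than any power by piecewise polynomial approximation.

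### 3.2 Graph Neural Networks

Messages are sent by a fixed set $U$ of $m\asymp n$ vertices. The other vertices only receive messages, as new vertices would at test time. Let $Z\in\mathbb R^{m\times d}$ have independent $N(0,1)$ entries. Up to normalization, LG-GNN computes
$$\lambda_i^0=\frac1{\sqrt m}\sum_{s\in U}a_{is}Z_s,\qquad \lambda_i^k=\lambda_i^{k-1}+\frac1m\sum_{s\in U}a_{is}\lambda_s^{k-1}\quad(1\le k\le L).$$
Put $B=(a_{ss'})_{s,s'\in U}/(m\rho)$ and $a_i=(a_{is})_{s\in U}$. For $i\notin U$, the successive finite differences of $\lambda_i^0,\dots,\lambda_i^L$ are deterministic multiples of
$$X_i^0=\frac{Z^\top a_i}{\sqrt{m\rho}},\qquad X_i^k=\frac{Z^\top B^ka_i}{\rho\sqrt m}\quad(1\le k\le L).$$
Let $X_i\in\mathbb R^{L\times d}$ have rows $X_i^1,\dots,X_i^L$. Then $\bar X_i=(X_i^0,X_i)$ is an invertible linear function of the output of all the layers.

### 3.3 Link Prediction

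In the **out-of-sample** setting, fix $i\ne j$ outside $U$, and any sequence $M_n\to\infty$ with $M_n=o((n\rho^2)^{1/6})$. Define
$$R_n=\inf_f\mathbb E\big[(f(\bar X_i,\bar X_j)-W(\omega_i,\omega_j))^2\big].$$
The infimum is over all $M_n$-Lipschitz decoders. A decoder may depend on $W$, on $Z$, and on all latent features and edges that do not involve $i$ or $j$. Some regularity is necessary, because the exact real vector $X_i^0$ almost surely encodes all of $a_i$.

In the **in-sample** setting, estimates $\hat p_{ij}$ are evaluated by
$$\mathcal L_n=\binom n2^{-1}\sum_{i<j}\big(\hat p_{ij}/\rho-W(\omega_i,\omega_j)\big)^2 .$$

## 4 Main Results

### 4.1 Statistical Guarantees for the Embeddings

Let $g_1,\dots,g_d$ be independent centered Gaussian elements of $H$ with covariance operator $T^2$. Define
$$G(x)=\big(\langle T^{k-1}W_x,g_b\rangle\big)_{k\le L,\ b\le d}\in\mathbb R^{L\times d}.$$

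**Proposition 4.1.** *One can construct $g=(g_b)$ from $Z$, $(\omega_s)_{s\in U}$ and independent randomness so that, for all $i\notin U$,*
$$\mathbb E|X_i-G(\omega_i)|^2\le C/(n\rho^2).$$

We say that $G$ *separates* if $W_x=\Phi(G(x))$ for $\nu$-almost every $x$, where $\Phi$ is a Borel map that may depend on $g$.

### 4.2 Edge Prediction at Constant Width

> **Algorithm 1** (block averaging over LG-GNN embeddings)
>
> **Input:** the graph, $\rho$, $d$, $L$ and an integer $K$.
>
> Split $[n]$ into three nearly equal parts. With each part in turn as $U$:
> 1. Compute $X_i$ for all $i\notin U$. Call the first $K$ of these vertices *landmarks*.
> 2. Let $c(i)$ be a landmark whose embedding is nearest to $X_i$, with $c(i)=i$ for landmarks.
> 3. For $i\neq j$ outside $U$, average $a_{i'j'}$ over the pairs outside $U$ with $\{c(i'),c(j')\}=\{c(i),c(j)\}$.
>
> **Return:** as $\hat p_{ij}$, the average from the first part that contains neither $i$ nor $j$.

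The block averages are computed in time $O(dL(\#\text{edges}+nK))$.

**Proposition 4.2.** *If $G$ separates almost surely, then $R_n\to0$, and Algorithm 1 has $\mathbb E\mathcal L_n\to0$ whenever $K\to\infty$ and $K^2=o(n^2\rho)$. Otherwise $\liminf R_n>0$.*

To decide when $G$ separates, consider the Hankel matrix
$$\Sigma_\ell(x,y)=\Big(W^{(k+k'+2)}(x,x)-2W^{(k+k'+2)}(x,y)+W^{(k+k'+2)}(y,y)\Big)_{1\le k,k'\le\ell}.$$
It is the Gram matrix of the vectors $T^k(W_x-W_y)$ for $1\le k\le \ell$. Let $V_\ell=(\det\Sigma_\ell)^{1/2}$ be the volume that they span.

**Definition 4.3** (Critical width). For nonempty $S\subseteq\mathcal M$, draw $\omega\sim\nu$, and then draw $\omega'$ afresh from the conditional law of $\omega$ given $\phi_{S^c}(\omega)$. The critical width $d_L^*(W)$ is the supremum of all $u>0$ such that
$$\mathbb E\Big[V_{\min(L,|S|)}(\omega,\omega')^{-u}\,;\ \omega,\omega'\in\Gamma\Big]<\infty$$
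for some $S$ and some set $\Gamma$ with $\nu(\Gamma)>0$. If there is no such $u$, it is $0$.

**Theorem 4.4** (Main Theorem).

*(a) If $d>d_L^*(W)$ and $(H_3)$ holds, then $R_n\to0$. Moreover, Algorithm 1 has $\mathbb E\mathcal L_n\to0$ whenever $K\to\infty$ and $K^2=o(n^2\rho)$.*

*(b) If $d<d_L^*(W)$, then $\liminf R_n>0$.*

For $L=1$ both parts hold for every graphon satisfying $(H_2)$. In this case $d_1^*(W)$ is the least Hausdorff dimension of a set of full measure under the pseudometric
$$V_1(x,y)=\|W^{(2)}(x,\cdot)-W^{(2)}(y,\cdot)\|,$$
as shown in Appendix C.4. For $L\ge2$, we do not know whether $(H_3)$ can be removed from (a).

### 4.3 Trading Depth for Width

Suppose that $\Omega=[0,1]^q$, that $\nu$ has a density, and that $W$ is real analytic on a neighborhood of $\Omega^2$. Through angular coordinates, this covers analytic kernels on spheres and tori. Let $\operatorname{rk}(S)$ be the largest rank of the Jacobian of $\phi_S$, and put
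$$\kappa(S)=\operatorname{rk}(\mathcal M)-\operatorname{rk}(S^c).$$

**Proposition 4.5.** *For such graphons,*
$$d_L^*(W)=\max_{S\ne\emptyset}\frac{\kappa(S)}{\min(L,|S|)}=\max\Big\{\frac{\operatorname{rk}(\mathcal M)}L,\ \max_{S\neq\emptyset}\frac{\kappa(S)}{|S|}\Big\}.$$

The first term compares the latent dimension with the $dL$ noiseless coordinates. The second term does not improve with depth. However many layers are run, each eigenspace is seen through only $d$ linear functionals.

## 5 Performance of Narrow Networks on Rough Graphons

We now bound the rate of convergence, in the smoothed sense of Spielman and Teng (2004). Let $\rho_n=1$, let $\nu$ be uniform on $[0,1]$, and let $0<\alpha\le1$ and $d>2+1/\alpha$.

Fix an $\alpha$-Hölder map $\psi:[0,1]\to\mathbb R^N$ with $N>d$, with orthonormal coordinates, and with $|\psi(x)-\psi(y)|\ge c|x-y|^\alpha$. Such maps exist. For $\alpha<1$, Assouad (1983) embeds $[0,1]$ in a Euclidean space with distances comparable to $|x-y|^\alpha$. For $\alpha=1$ the identity does so. One then appends polynomials and takes an orthonormal basis of the span.

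**Theorem 5.1.** *Let $W^0$ be any $\alpha$-Hölder graphon satisfying $(H_2)$, and let $0<\eta\le\delta_{W^0}/(2\sup|\psi|^2)$. Put*
$$W(x,y)=W^0(x,y)+\psi(x)^\top\Theta\psi(y),$$
*where $\Theta$ is uniform among symmetric matrices with $|\Theta|\le\eta$. Then $d_1^*(W)=1/\alpha$ almost surely. Algorithm 1 with $L=1$ and $K=\lceil n^{1/(1+\alpha)}\rceil$ satisfies, for large $n$,*
$$\mathbb E\mathcal L_n\le Cn^{-2\alpha/(1+\alpha)}.$$
*The expectation includes $\Theta$. The constant depends only on $\alpha,d,\psi,\eta$ and the Hölder constant of $W^0$.*

The algorithm is not given $\psi$ or $\Theta$. It uses two rounds of message passing and $O(n^2)$ time. For $\alpha<1$ the bound is the minimax rate, with no logarithmic loss. So the worst-case barrier of Luo and Gao (2024) does not survive a random finite-rank perturbation of any fixed size.

## 6 Relevance to Common Random Graph Models

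**Block models.** A stochastic block model has $d_1^*=0$. One feature and $L=1$ suffice for any fixed number of communities.

**Hölder-by-parts graphons.** On $[0,1]$ with exponent $\alpha\le1$, we have $V_1(x,y)\le C|x-y|^\alpha$ on each part. Hence $d_1^*\le1/\alpha$, and Theorem 5.1 shows that this bound is attained. In particular, $d=2$ suffices for every piecewise Lipschitz graphon, whatever its rank.

**Spheres.** Let $\nu$ be uniform on $\mathbb S^q$. For $W=\frac12+\frac14\langle x,y\rangle$, a single eigenspace carries all $q$ degrees of freedom, so $d_L^*=q$ at every depth. For $W=\frac14e^{\langle x,y\rangle}$, the harmonics of every degree have a nonzero eigenvalue, and those of each positive degree immerse the sphere. Thus $\kappa(S)=0$ for finite $S$, and $d_L^*=q/L$. One feature suffices once $L>q$.

**Tori.** Let $W=\frac12+\sum_{k\le q}c_k\cos2\pi(x_k-y_k)$ with uniform $\nu$, where $c_k>0$ and $\sum c_k<\frac12$. If the most frequent value among the $c_k$ occurs $b$ times, then $d_L^*=\max(q/L,b)$.

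**The boundary case.** At $d=d_L^*$ either outcome can occur. With uniform $\nu$ on $[0,1]$, both $(1+x)(1+y)/8$ and $\frac12+\frac14\cos2\pi(x-y)$ have critical width $1$. For $d=1$, the field of the first is affine and nonconstant, so it separates. The field of the second is a function of $\cos2\pi(x-\theta)$ for a single random $\theta$, so it does not.

## A Proof of Proposition 4.1

Write $f_U=(f(\omega_s))_{s\in U}$. Put $\hat g_b=m^{-1/2}\sum_{s\in U}Z_{sb}W_{\omega_s}$, and define $\hat G$ from $\hat g$ as $G$ is defined from $g$.

**Step 1: from $X_i$ to $\hat G$.** Row $k$ of $X_i-\hat G(\omega_i)$ equals $m^{-1/2}Z^\top e_k$, where
$$e_k=\rho^{-1}B^ka_i-(T^kW_{\omega_i})_U$$
is independent of $Z$. Coordinate $s$ of $e_1$ is
$$\frac1{m\rho^2}\sum_{s'\ne s}a_{ss'}a_{s'i}-W^{(2)}(\omega_s,\omega_i).$$
Given $\omega_s$ and $\omega_i$, the sum is binomial. So this coordinate has second moment at most $C/(m\rho^2)$.

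Next, $e_{k+1}=Be_k+(Bf_U-(Tf)_U)$ with $f=T^kW_{\omega_i}\in[0,1]$. By the same conditioning, each coordinate of the last term has second moment at most $C/(m\rho)$.

Chernoff's bound on the degrees gives $\|B\|_{\rm op}\le2$ outside an event of probability $me^{-m\rho/3}$. This event contributes negligibly, since $|e_k|\le n^C$ always and $m\rho\ge\sqrt n$ for large $n$. By induction, $\mathbb E|e_k|^2\le C/\rho^2$. Therefore $\mathbb E|X_i-\hat G(\omega_i)|^2\le C/(n\rho^2)$.

**Step 2: from $\hat G$ to $G$.** Given $(\omega_s)_{s\in U}$, the $\hat g_b$ are independent Gaussians with covariance $\hat C=m^{-1}\sum_sW_{\omega_s}\otimes W_{\omega_s}$. We have $\mathbb E\hat C=T^2$ and $\mathbb E\|\hat C-T^2\|_{\rm HS}^2\le1/m$.

Couple the fields by $\hat g_b=\hat C^{1/2}\zeta_b$ and $g_b=|T|\zeta_b$, where $|T|=(T^2)^{1/2}$ and the $\zeta_b$ are white noises independent of the latent features. We realize this coupling by drawing $g$ from its conditional law given $\hat g$ and $(\omega_s)_{s\in U}$.

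Positive semidefinite compact operators satisfy $\|P(P-Q)\|_{\rm HS}\le\|P^2-Q^2\|_{\rm HS}$. Indeed, between eigenvectors of $P$ and $Q$ with eigenvalues $a,b\ge0$, the two matrix entries are $a(a-b)$ and $a^2-b^2$ times the same inner product. Hence
$$\mathbb E|\hat G(\omega_i)-G(\omega_i)|^2=\sum_{k,b}\mathbb E\|T^k(\hat g_b-g_b)\|^2\le dL\,\mathbb E\big\||T|(|T|-\hat C^{1/2})\big\|_{\rm HS}^2\le\frac{dL}m.\qquad\blacksquare$$

## B Proof of Proposition 4.2

Write $W_{ij}=W(\omega_i,\omega_j)$. Fix $U$, and condition on the latent features, on $Z$, and on the edges that meet $U$. The assignment $c$ is then fixed, and the remaining edges are independent with variances at most $\rho$. Block averaging is an orthogonal projection of rank at most $K^2$. So for any symmetric array $F$ indexed by landmarks, possibly random, the averages from this part satisfy
$$\mathbb E\sum(\hat p_{ij}/\rho-W_{ij})^2\le K^2/\rho+\mathbb E\sum(F_{c(i)c(j)}-W_{ij})^2. \tag{1}$$
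The sums run over pairs outside $U$. Adding (1) over the three parts bounds $\binom n2\mathbb E\mathcal L_n$.

**Suppose that $G$ separates almost surely.** In $L^2$ we have $W(x,y)=\sum_\mu\mu^{-1}\langle\phi_\mu(x),\phi_\mu(y)\rangle$. So $W(x,y)$ is almost everywhere a function of $(G(x),G(y))$.

There is a countable family of Lipschitz functions that is dense in $L^2$ of every Borel probability measure on Euclidean space. Given $\epsilon>0$, we can therefore choose a constant $M$ and, measurably in $g$, a symmetric $M$-Lipschitz function $f$ with values in $[0,1]$ such that
$$\mathbb E\big(f(G(\omega_i),G(\omega_j))-W_{ij}\big)^2\le\epsilon.$$
By Proposition 4.1, replacing $G(\omega_i),G(\omega_j)$ by $X_i,X_j$ costs $o(1)$. Hence $R_n\to0$.

The $X_i$ are tight, and they are i.i.d. given $Z$ and the data inside $U$. Cover a large ball by $J$ small cubes. The probability that $X_i$ falls in one of these cubes and no landmark does is at most $J/K$. Thus $|X_i-X_{c(i)}|\to0$ in probability. Applying (1) with $F_{ab}=f(X_a,X_b)$ gives $\limsup\mathbb E\mathcal L_n\le3\epsilon$.

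**Suppose instead that $G$ fails to separate with positive probability.** Then
$$\gamma:=\mathbb E\big\|W_\omega-\mathbb E[W_\omega\mid g,G(\omega)]\big\|^2>0,$$
and $\gamma$ does not depend on $n$. Let $f$ be a decoder with risk $R$. We may clip it to $[0,1]$. Let $\mathcal D$ consist of $g$, $Z$ and all data not involving $i$ or $j$. Define
$$\Phi(z)(y)=\mathbb E[f(z,\bar X_j)\mid\mathcal D,\omega_j=y].$$
This is an $M_n$-Lipschitz map into $H$, and Jensen's inequality gives $\mathbb E\|\Phi(\bar X_i)-W_{\omega_i}\|\le\sqrt R$.

Given $\mathcal D$ and $\omega_i$, the vector $X_i^0$ is a sum of independent terms. Their centered third absolute moments sum to some $\beta$ with $\mathbb E\beta\le C(n\rho)^{-1/2}$. Let $\xi$ be Gaussian with the same conditional mean and covariance.

Smooth a 1-Lipschitz test function at scale $h$ and apply Lindeberg's replacement method. Its conditional expectations at $X_i^0$ and $\xi$ differ by at most $C(h+\beta/h^2)$, which is $O(\beta^{1/3})$ at $h=\beta^{1/3}$. First replacing $X_i$ by $G(\omega_i)$ and then $X_i^0$ by $\xi$, we obtain
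$$\mathbb E\|\Phi(\xi,G(\omega_i))-W_{\omega_i}\|\le\sqrt R+CM_n(n\rho^2)^{-1/6}=\sqrt R+o(1). \tag{2}$$

The conditional mean of $\xi$ has second moment at most $d$. Its conditional covariance is $m^{-1}\sum_sW_{is}(1-\rho W_{is})Z_sZ_s^\top$, which lies between $\frac12\delta_W^2I$ and $2I$ with probability tending to one. So, outside an event of probability $\gamma/2$, the conditional density of $\xi$ is at least $c$ on the unit ball.

The norm in (2) is at most $1$, so it dominates its square. For each fixed $z$, this gives $\mathbb E\|\Phi(z,G(\omega_i))-W_{\omega_i}\|\ge\gamma$, and the exceptional event contributes at most $\gamma/2$. Integrating over the unit ball bounds the left side of (2) below by a positive constant independent of $f$ and $n$. $\blacksquare$

## C Proof of Theorem 4.4

By Proposition 4.2, it suffices to decide whether $G$ separates. All objects depend on $x$ only through $W_x$, so we identify the two. Then $\Omega$ is a subset of $H$ of diameter at most $1$, and $G$ and $V_\ell$ are continuous. Let $G_\ell$ consist of the first $\ell$ rows of $G$.

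The columns of $G_\ell(x)-G_\ell(y)$ are independent $N(0,\Sigma_\ell(x,y))$ vectors. Consequently,
$$G_\ell(x)-G_\ell(y)\text{ has density at most }V_\ell(x,y)^{-d}\text{ whenever }V_\ell(x,y)>0. \tag{3}$$
Put $w_\mu=\|\phi_\mu(x)-\phi_\mu(y)\|$ and $z_\mu=(\mu,\dots,\mu^\ell)^\top$. The spectral theorem and the Cauchy–Binet formula give
$$\Sigma_\ell=\sum_\mu w_\mu^2z_\mu z_\mu^\top,\qquad V_\ell^2=\sum_{|J|=\ell}\big(\det(z_\mu)_{\mu\in J}\big)^2\prod_{\mu\in J}w_\mu^2. \tag{4}$$
These Vandermonde determinants are nonzero. So $V_\ell>0$ exactly when at least $\ell$ of the $w_\mu$ are nonzero. Also $V_\ell(x,y)\le\|x-y\|^\ell\le1$.

For a set $S$, we write $\ell=\min(L,|S|)$ and $t(x)=\phi_{S^c}(x)$. We write $\nu_t$ for the conditional law of $\omega$ given $t(\omega)=t$.

### C.1 A covering lemma

The condition $V_\ell\le r$ says that a covariance ellipsoid has small volume, but it leaves the orientation free. The next lemma shows that few orientations occur. From now on, $r$ ranges over $\frac12,\frac14,\dots$.

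**Lemma C.1.** *Assume $(H_3)$ and let $\ell\le L$. There are families $\mathcal Q_r$ of positive definite $\ell\times\ell$ matrices, with $|\mathcal Q_r|\le r^{-o(1)}$ and $\max_{Q\in\mathcal Q_r}\det Q\le r^{2-o(1)}$, such that $V_\ell(x,y)\le r$ implies $\Sigma_\ell(x,y)\preceq Q$ for some $Q\in\mathcal Q_r$.*

*Proof.* For $\ell=1$, take $Q=r^2$. Otherwise $m_W(r)=r^{-o(1)}$. Fix a pair with $V_\ell\le r$.

Since $\sum w_\mu^2\le1$ and $\sum\mu^2\le1$, the terms of $\Sigma_\ell$ with $|\mu|<r$ or $w_\mu<r$ have total trace at most $2\ell r^2$. For each remaining term, round $w_\mu$ down to a power of two $\tilde w_\mu\in[r,1]$. Let $\mathcal V$ consist of these vectors $\tilde w_\mu z_\mu$, together with $r$ times each standard basis vector.

Choose a matrix $P$ with $\ell$ columns from $\mathcal V$ that maximizes $|\det P|$. By Cramer's rule, each $v\in\mathcal V$ is a combination of these columns with coefficients in $[-1,1]$. So $vv^\top\preceq\ell PP^\top$, and summing gives
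$$\Sigma_\ell\preceq Q:=C(1+m_W(r))PP^\top .$$
On the other hand, $PP^\top\preceq\Sigma_\ell+r^2I$. Hence $\det(PP^\top)\le V_\ell^2+Cr^2\le Cr^2$.

As the pair varies, at most $\big(C(1+m_W(r))\log(2/r)\big)^\ell$ matrices $P$ can arise. $\blacksquare$

### C.2 Proof of part (a)

Choose $u,u'$ and $\theta>0$ with $d_L^*<u<u'<d-\theta dL$. Fix a nonempty $S$ with $|S|<L$ or $S=\mathcal M$, and a set $O$ from a countable base of open sets of $\Omega$. There are countably many pairs $(S,O)$. For $z\in\mathbb R^{\ell\times d}$, define
$$Y_r(t,z)=\sum_{Q\in\mathcal Q_r}\nu_t\big\{y'\in O:\ |Q^{-1/2}(z-G_\ell(y'))|\le r^{-\theta}\big\}.$$
We show that $Y_r$ distinguishes the images of points of $O$ from the images of points that are far from $O$ in the sense of $V_\ell$.

**Claim 1.** *For almost every $y\in O$, almost surely, $Y_r(t(y),G_\ell(y))\ge r^{u'}/2$ for infinitely many $r$.*

The integral $\int_OV_\ell(y,y')^{-u}\,\nu_{t(y)}(dy')$ is infinite for almost every $y\in O$. Otherwise it would be bounded on some $\Gamma\subseteq O$ of positive measure, which contradicts $u>d_L^*$. For such $y$, summing over dyadic shells shows that
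$$\nu_{t(y)}\{y'\in O:V_\ell(y,y')\le r\}\ge r^{u'}\quad\text{for infinitely many }r. \tag{5}$$
Each $y'$ in this set has $\Sigma_\ell(y,y')\preceq Q$ for some $Q\in\mathcal Q_r$. By Chebyshev's inequality, it fails to be counted in $Y_r$ with probability at most $d\ell r^{2\theta}$. By Markov's inequality, more than half of the mass in (5) fails with probability at most $2d\ell r^{2\theta}$. The Borel–Cantelli lemma proves the claim.

**Claim 2.** *If $\inf_{y'\in O}V_\ell(x,y')>0$, then almost surely $Y_r(t(x),G_\ell(x))<r^{u'}/2$ for all small $r$.*

The set $\{z:|Q^{-1/2}z|\le r^{-\theta}\}$ has volume $C(\det Q)^{d/2}r^{-\theta d\ell}$. By (3) and Lemma C.1,
$$\mathbb EY_r(t(x),G_\ell(x))\le r^{d-\theta d\ell-o(1)}.$$
Since $d-\theta d\ell>u'$, Markov's inequality and the Borel–Cantelli lemma prove the claim.

By Fubini's theorem, for almost every $g$ there is a set $\Omega_g$ of full measure on which both conclusions hold for all $(S,O)$. Take distinct $x,y\in\Omega_g$, and let $S_0=\{\mu:\phi_\mu(x)\ne\phi_\mu(y)\}$. Put $S=S_0$ if $|S_0|<L$, and $S=\mathcal M$ otherwise.

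In both cases $t(x)=t(y)$, and $V_\ell(x,y)>0$ by (4). By continuity, some basic set $O\ni y$ has $\inf_OV_\ell(x,\cdot)>0$. The two claims now force $G_\ell(x)\ne G_\ell(y)$.

Thus $G$ is injective on $\Omega_g$. On a $\sigma$-compact subset of full measure it has a Borel inverse, so it separates. $\blacksquare$

### C.3 Proof of part (b)

Since $V_\ell\le1$ and $d<d_L^*$, the expectation in Definition 4.3 is finite at $u=d$ for some $S$ and $\Gamma$. So for a set of $t$ of positive probability, the measure $\pi=\nu_t|_\Gamma$ is nonzero, is carried by $\{t(x)=t\}$, and satisfies $\iint V_\ell^{-d}\,d\pi\,d\pi<\infty$.

On this fibre, $G$ is a function of $G_\ell$. This is trivial if $\ell=L$. If $\ell=|S|<L$, then entry $(k,b)$ of $G(x)$ is $\sum_{\mu\in S}\mu^{k-1}\langle\phi_\mu(x),g_b\rangle$ plus a function of $t$. Solving a Vandermonde system recovers these inner products from the first $\ell$ rows.

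Define
$$I_r(\tau)=r^{-d\ell}\,(\pi\otimes\pi)\big\{|G_\ell(x)-G_\ell(y)|\le r,\ \|x-y\|\le\tau\big\}.$$
By (3),
$$\mathbb EI_r(\tau)\le C\iint_{\|x-y\|\le\tau}V_\ell^{-d}\,d\pi\,d\pi.$$
Finite energy makes the diagonal a null set, so the right side tends to $0$ with $\tau$. Fatou's lemma and monotonicity in $\tau$ give
$$\lim_{\tau\to0}\liminf_{r\to0}I_r(\tau)=0\quad\text{almost surely}. \tag{6}$$
By Fubini's theorem, for almost every $g$, (6) holds for almost all of these $t$.

Suppose that $G$ separates for such a $g$. Then for some $t$ satisfying (6), there is a Borel map $\Phi$ with $x=\Phi(G_\ell(x))$ for $\pi$-almost every $x$. By Lusin's theorem, $\Phi$ is uniformly continuous on a compact set $\mathcal K$ with $\pi\{G_\ell\in\mathcal K\}>0$.

Partition $\mathcal K$ into at most $Cr^{-d\ell}$ sets of diameter at most $r$. By Cauchy–Schwarz, the pairs whose images fall in a common set have mass at least $cr^{d\ell}$. For any $\tau>0$ and all small $r$, almost all of these pairs satisfy $\|x-y\|\le\tau$. Hence $\liminf_rI_r(\tau)\ge c$, with $c$ independent of $\tau$. This contradicts (6), so $G$ almost surely fails to separate. $\blacksquare$

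### C.4 The critical width at depth one

We use Frostman's bound: a set that carries a nonzero measure with $\iint\operatorname{dist}^{-u}<\infty$ has Hausdorff dimension at least $u$. A set of full $\nu$-measure carries almost every $\nu_t$. So its dimension under $V_1$ is at least $d_1^*$.

Conversely, apply (5) with $S=\mathcal M$ and $O=\Omega$. For every $u'>d_1^*$, almost every point is the center of arbitrarily small $V_1$-balls of radius $r$ and mass at least $r^{u'}$. By the $5r$-covering lemma, these points form a set of dimension at most $u'$. Intersecting along a sequence $u'\downarrow d_1^*$ proves the claim made after Theorem 4.4.

## D Proof of Proposition 4.5

Let $d_0=\max_S\kappa(S)/\min(L,|S|)$. The second expression in the proposition equals $d_0$, because $\kappa$ is increasing and $\kappa(\mathcal M)=\operatorname{rk}(\mathcal M)$.

By analyticity, the Jacobian of each $\phi_J$ has rank $\operatorname{rk}(J)$ off a closed null set. Consider a finite increasing chain of sets $J$. Near almost every point, we can select scalar components with independent differentials along the chain and complete them to a chart. In this chart, each $\phi_J$ is a smooth injective function of the first $\operatorname{rk}(J)$ coordinates.

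**Upper bound.** Use the chain $S^c\subseteq\mathcal M$ and countably many charts. For almost every $t$, the law of $W_\omega$ under $\nu_t$ is carried by a subset of $H$ of dimension at most $\kappa(S)$. Since $V_\ell\le\|W_x-W_y\|^\ell$, Frostman's bound shows that finiteness in Definition 4.3 requires $u\ell\le\kappa(S)$. Thus $d_L^*\le d_0$.

**Lower bound.** Assume that $d_0>0$, and let $S$ attain the maximum. If $S$ is infinite, we may take $S=\mathcal M$. We need a finite set $F\subseteq S$ with $|F|\ge\ell$ and
$$\operatorname{rk}\big(S^c\cup(F\setminus J)\big)=\operatorname{rk}(J^c)\quad\text{for all }J\subseteq F\text{ with }|J|<\ell. \tag{7}$$
If $S$ is finite, take $F=S$. Otherwise choose nonempty finite sets $F_1,\dots,F_L$ in turn, where $F_k$ is a subset of $\mathcal M\setminus(F_1\cup\dots\cup F_{k-1})$ with the same rank as that set. Let $F$ be their union. Any $J$ in (7) misses some $F_k$, whose differentials span those of $\phi_{\mathcal M\setminus F}$ almost everywhere. This gives (7).

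By (4), $V_\ell$ is at least a constant times the product of the $\ell$ largest $w_\mu$ with $\mu\in F$. Fix their labels $\mu_1,\dots,\mu_\ell$ in decreasing order, and powers of two $1\ge r_1\ge\dots\ge r_\ell$. Let $\mathcal E$ be the event that $w_{\mu_k}\le r_k$ for $k<\ell$ and $w_\mu\le r_\ell$ for all other $\mu\in F$.

Put $J_k=\{\mu_1,\dots,\mu_k\}$. Use the chain that starts at $S^c$, adds $F\setminus J_{\ell-1}$, and then adds $\mu_{\ell-1},\dots,\mu_1$ one at a time. By (7), the first addition contributes $\kappa(S)-\kappa(J_{\ell-1})$ coordinates, and $\mu_k$ contributes $\kappa(J_k)-\kappa(J_{k-1})$.

There are finitely many labelings. So we can choose $\Gamma$ of positive measure inside all the corresponding charts, such that the conditional densities of the remaining coordinates given $\phi_{S^c}$ are bounded on $\Gamma$. Then
$$\mathbb P(\mathcal E;\ \omega,\omega'\in\Gamma)\le Cr_\ell^{\kappa(S)}\prod_{k<\ell}\Big(\frac{r_k}{r_{k+1}}\Big)^{\kappa(J_k)}\le C(r_1\cdots r_\ell)^{d_0}.$$
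The last step uses $\kappa(J_k)\le d_0k$ and $\kappa(S)=d_0\ell$.

Letting $r_\ell\to0$ shows that $V_\ell>0$ almost surely on $\Gamma^2$. The expectation in Definition 4.3 is therefore at most $C\sum(r_1\cdots r_\ell)^{d_0-u}$, summed over powers of two. This is finite for $u<d_0$. $\blacksquare$

## E Proof of Theorem 5.1

**Lemma E.1.** *For $0<p<N-1$ and $x\ne y$, we have $\mathbb E_\Theta V_1(x,y)^{-p}\le C|x-y|^{-\alpha p}$.*

*Proof.* The density of $\Theta$ is at most a constant times the density proportional to $e^{-|\Theta|^2/4}$. So we may assume that $\Theta$ has this Gaussian law.

Let $\Psi:\mathbb R^N\to H$ be the isometry defined by $\psi$, so that $T=T^0+\Psi\Theta\Psi^*$. Let $e$ be the unit vector along $\psi(x)-\psi(y)$, and put
$$v=\frac{W_x-W_y}{|\psi(x)-\psi(y)|}=v_0+\Psi\Theta e,$$
where $v_0$ is deterministic. It suffices to bound $\mathbb E\|Tv\|^{-p}$.

Let $P$ be the projection onto $e^\perp$, and let $w=P\Psi^*v$. Then $w$ is a shifted standard Gaussian vector in $e^\perp$. The matrix $\Theta'=P\Theta P$ is independent of $\Theta e$, and
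$$P\Psi^*Tv=\Theta'w+(\text{a function of }\Theta e).$$
Given $\Theta e$, this vector is Gaussian in $e^\perp$ with covariance $|w|^2I+ww^\top$.

A Gaussian vector in $\mathbb R^{N-1}$ with covariance at least $s^2I$ has $(-p)$th absolute moment at most $Cs^{-p}$, whatever its mean. Applying this twice gives $\mathbb E\|Tv\|^{-p}\le C\,\mathbb E|w|^{-p}\le C$. $\blacksquare$

For $u<1/\alpha$, the lemma gives $\iint V_1^{-u}<\infty$ almost surely. Together with the upper bound from Section 6, this proves $d_1^*(W)=1/\alpha$.

For the rate, put $h=1/K$, so that $h^\alpha\ge cn^{-1/2}$. Choose $p$ with $2+1/\alpha<p<d$. We condition on $\Theta$ in Steps 1 and 2, where all constants are uniform in $\Theta$.

**Step 1: distances between embeddings.** Given everything except $Z$,
$$X_i-X_j\sim N(0,\hat V_{ij}^2I_d),\qquad \hat V_{ij}=|B(a_i-a_j)|/\sqrt m.$$
Condition on the latent features outside $U$, and let $f=T(W_{\omega_i}-W_{\omega_j})$. By Hoeffding's inequality, each coordinate of $B(a_i-a_j)-f_U$ is $O(n^{-1/2})$ in every $L^k$.

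By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$\big||f_U|^2/m-\|f\|^2\big|\le C\big(\|f\|\sqrt{s/m}+s/m\big).$$
On this event, $\big||f_U|/\sqrt m-\|f\|\big|\le C\sqrt{s/m}$. Therefore, for every $k$,
$$\|\hat V_{ij}-V_1(\omega_i,\omega_j)\|_{L^k}\le C_kn^{-1/2}. \tag{8}$$

**Step 2: distant landmarks are rarely chosen.** Label the landmarks $1,\dots,K$, and let $i$ be another vertex outside $U$. Condition on $\omega_i=x$ and $\omega_1=y$, and write $V=V_1(x,y)$.

Among the landmarks $2,\dots,K$, let $j$ have the latent feature nearest to $x$. Then $|x-\omega_j|$ is $O(h)$ in every $L^k$. By (8) and Hölder continuity, $\Delta=|X_i-X_j|$ is $O(h^\alpha)$ in every $L^k$.

The event $c(i)=1$ requires $|X_i-X_1|\le\Delta$. Hence
$$\mathbb P(c(i)=1\mid x,y)\le\mathbb P(\hat V_{i1}<V/2)+\mathbb E\Big[\frac{\Delta^p}{|X_i-X_1|^p};\ \hat V_{i1}\ge V/2\Big]\le C\Big(\frac{h^\alpha}V\Big)^p.$$
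The first term is bounded by (8) and Markov's inequality. For the second, use Hölder's inequality and the fact that a standard Gaussian vector in $\mathbb R^d$ has finite negative moments of every order below $d$.

**Step 3: conclusion.** Sum over the $K$ landmarks and average over $\Theta$ using Lemma E.1. Since $\alpha(p-2)>1$,
$$\mathbb E|\omega_i-\omega_{c(i)}|^{2\alpha}\le h^{2\alpha}+CKh^{\alpha p}\iint_{|x-y|>h}|x-y|^{2\alpha-\alpha p}\,dx\,dy\le Ch^{2\alpha}.$$
For a landmark $i$, the left side is zero. Applying (1) with $F_{ab}=W(\omega_a,\omega_b)$ now gives
$$\mathbb E\mathcal L_n\le C\big(K^2/n^2+K^{-2\alpha}\big)\le Cn^{-2\alpha/(1+\alpha)}.\qquad\blacksquare$$
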